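# Tight Audit Bounds for Deterring Imitative Attacker Deception in Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who imitates a false payoff can drive a learning defender to her maximin strategy. This paper determines how much independent evidence she needs to prevent this. We let her commit to a policy that, after learning, *audits* the attacker's true payoffs at a few targets. Suppose his stakes (reward minus penalty) differ across targets by at most a known factor $\kappa$. Then $\kappa+1$ exact audits in expectation make honesty optimal for an imitative attacker and give the defender her full-information utility. This holds for any number of targets and any downward-closed scheduling constraints, and no smaller number suffices in all games. For arbitrary stakes, the optimal worst-case fraction of her normalized utility lost with $Q$ expected audits is $(1+o(1))/(eQ)$. Against an attacker who may abandon his imitation, $Q$ trusted observations of his best response secure a fraction arbitrarily close to $Q/(Q+1)$, provided more can be made once a lie is detected. This is tight up to one observation.

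## 1 Introduction

A defender in a *Stackelberg security game* (SSG) seldom knows the attacker's payoffs, so many algorithms learn her optimal commitment from his responses [Letchford *et al.*, 2009; Blum *et al.*, 2014; Peng *et al.*, 2019]. Nguyen and Xu [2019] showed that a strategic attacker can make this effort worthless. He imitates an essentially zero-sum opponent, and she ends up at her maximin strategy, which she could have computed without data. Their experiments show losses even when he can lie about only some of the targets.

Attack data need not be the defender's only source. An informant or a red team may establish what an attack on one target is worth. Such work is expensive, and if it were needed at every target there would be no reason to learn. This leads to our question:

*How many facts about a deceptive attacker must the defender verify before she can rely on everything else she learned from him?*

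We answer it with matching upper and lower bounds. The upper bounds do not depend on the number of targets or resources.

### 1.1 Results and Implications

We add two abilities to the imitative deception model. The defender commits in advance to how she will use what she learns, and she can audit the true payoffs at targets of her choice. The attacker strikes one target. Feasible coverage may be any compact, convex, downward-closed set in which each target can be fully covered. Defender payoffs are normalized to $[0,1]$, and audits are counted separately from utility.

**No loss for bounded stake ratios (Theorem 1).** If the attacker's true stakes are within a known factor $\kappa$, then $\kappa+1$ expected audits make honesty optimal, and the defender plays the exact Stackelberg equilibrium. The number $\kappa+1$ is necessary as the number of targets grows.

**The optimal loss in general (Theorem 2).** Without a bound on stakes, $Q$ audits make honesty optimal and cost at most a $1/Q$ fraction of the defender's utility. With $Q$ audits in expectation, the optimal worst-case loss is $(1+o(1))/(eQ)$. Proposition 1 treats inaccurate audits and attackers who do not break ties in favor of honesty.

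**Beyond imitation (Theorem 3).** The attacker may instead behave arbitrarily during learning and then attack as he likes. Here $Q$ trusted best responses secure nearly a $Q/(Q+1)$ fraction, if the defender can investigate further after detecting a lie. No policy guarantees more than $(Q+1)/(Q+2)$ in all games.

Data from a deceptive attacker are therefore very useful: he supplies the whole defense strategy, and a few spot checks keep him honest. This depends on the structure of security games. In general Stackelberg games, linearly many audits can be necessary (Example 2).

### 1.2 Additional Related Work

Gan *et al.* [2019a] also proved the maximin result. The policy framework comes from their paper and from Gan *et al.* [2019b], and our utility ratio follows the former's *efficiency of a policy*. Gan *et al.* [2019a] optimize deterministic policies for a finite list of attacker types and give a heuristic otherwise. Optimal deception in general games is studied by Birmpas *et al.* [2020] and Chen *et al.* [2023]. Other countermeasures rely on an impatient attacker [Haghtalab *et al.*, 2022] or a known set of types [Arunachaleswaran *et al.*, 2024]. We assume neither, and use audits instead.

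Checking a small part of a report is an established idea in economics [Glazer and Rubinstein, 2004]. The closest works are Carroll and Egorov [2019], where a receiver checks one coordinate of a report at random, and Fotakis *et al.* [2015], where a welfare maximizer verifies a logarithmic number of agents. We borrow report-dependent random checks from them, and rewards for passing an audit from Border and Sobel [1987]. In our setting there are no fines, and every penalty must be a feasible outcome of the game, found with the same few audits. Section 5 is in the spirit of semi-verified learning [Charikar *et al.*, 2017].

## 2 Preliminaries and Our Model

There are $N$ targets. The defender chooses a coverage vector $\mathbf x$ from a compact, convex, downward-closed set $\mathbf X\subseteq[0,1]^N$ that contains every unit vector $\mathbf e_i$. With $K$ resources and no schedules, $\mathbf X=\{\mathbf x\in[0,1]^N:\sum_i x_i\le K\}$. An attack on target $i$ at coverage $c$ yields

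$$U_i^d(c)=cR_i^d+(1-c)P_i^d,\qquad U_i^a(c)=R_i^a-c\,\Delta_i .$$

Here $0\le P_i^d<R_i^d\le1$, and $\Delta_i=R_i^a-P_i^a>0$ is the attacker's *stake* at $i$. His *type* is $\theta=\{R_i^a,P_i^a\}_i$, and its *spread* is $\max_i\Delta_i/\min_i\Delta_i$. We write $t^+=\max\{t,0\}$.

Let $\Gamma_\theta(\mathbf x)$ be his set of best responses. The defender's utility in a strong Stackelberg equilibrium (SSE) is

$$V(\theta)=\max\{U_i^d(x_i):\mathbf x\in\mathbf X,\ i\in\Gamma_\theta(\mathbf x)\}.$$

An *imitative* attacker chooses any type $\hat\theta$ and always best responds as that type. As in earlier work, we ignore utility earned during learning and treat $\hat\theta$ as a *report*. An *audit* of target $i$ reveals the true pair $(R_i^a,P_i^a)$.

A *policy* receives $\hat\theta$, makes audits, and outputs $(\mathbf x,i)$ with $i\in\Gamma_{\hat\theta}(\mathbf x)$. It may be adaptive and randomized. Letting it choose among tied best responses is the usual SSE convention. The attacker knows the policy but not its coin flips, and he maximizes his expected true utility.

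A policy is *truthful* for $\theta$ if reporting $\theta$ is optimal for that type. It *guarantees* $\alpha$ on a class of types if, for each $\theta$ in the class, the defender expects at least $\alpha V(\theta)$ both under the honest report and under some optimal report. Reports are never restricted to the class, and our lower bounds do not assume truthfulness.

## 3 Attackers with Bounded Spread

**Theorem 1.** *Let $\kappa\ge1$.*

*(a) Every security game has a policy that is truthful for all types of spread at most $\kappa$ and plays an SSE against every honest attacker. It makes at most $\lceil\kappa\rceil+1$ audits, and at most $\kappa+1$ in expectation.*

*(b) For every $N\ge2$ there is a game with $N$ targets and one resource in which any policy that guarantees $1$ on these types makes at least*

$$1-\frac1N+\frac{\kappa(N-1)}{N-1+\kappa}$$

*expected audits against some honest attacker of spread $1$.*

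The bound in (b) tends to $\kappa+1$, so both counts in (a) are optimal. The policy also remains truthful under value-bound and target-limited deception, since these constraints only remove lies.

**Corollary 1.** *Two audits suffice for the full SSE utility if all stakes are equal. Eleven suffice if the attacker's rewards lie in $[1,10]$ and his penalties lie in $[-10,-1]$.*

The policy audits the reported SSE target and a few randomly chosen covered targets. It then induces whichever of these attacks the attacker truly likes least. An honest attacker is indifferent among them. We give two examples before the proof.

**Example 1** (Intuition for Theorem 1)**.** There is one resource, and $U_i^d(c)=c$ for all $i$. The attacker has $U_1^a(c)=1-c$ and $U_i^a(c)=-c$ for $i\neq1$. In the SSE he attacks the fully covered target 1, so he gets $0$ and the defender gets $1$.

By lying about target 1 alone, he can make the game look zero-sum. A credulous defender then covers uniformly and gets $1/N$. At uniform coverage, however, a uniformly random target is worth $0$ to him in expectation. The worse of that target and the reported SSE target is worth no more, so the lie does not pay.

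He could instead claim that target 2 has the payoffs of target 1, which leads to coverage $(1/2,1/2,0,\dots,0)$. The two covered targets are truly worth $1/2$ and $-1/2$, so a random covered target is again worth $0$. Resources drawn away from one target must go to others, where he would rather not meet them.

**Example 2** (Failure in general Stackelberg games)**.** The leader has actions $T,B$, and the follower has actions $0,1,\dots,n$. An audit reveals the follower's payoffs for one of his actions. Under type $\theta_0$, the (leader, follower) payoffs are as follows.

| | action $0$ | each action $j\ge1$ |
|---|---|---|
| $T$ | $(1/2,\ 1)$ | $(1,\ -1)$ |
| $B$ | $(0,\ 0)$ | $(1,\ -1)$ |

Type $\theta_j$ differs only in that action $j$ always pays him $0$. Thus $V(\theta_0)=1/2$ and $V(\theta_j)=1$.

Suppose a policy guarantees $\alpha$ with $Q$ expected audits. Against an honest $\theta_0$ it plays $T$ with probability at least $\alpha$, and it audits some $j\ge1$ with probability at most $Q/n$. Type $\theta_j$ therefore earns at least $\alpha-Q/n$ by reporting $\theta_0$. His optimal reports must then produce $(T,0)$ with at least this probability. Hence $\alpha\le1-(\alpha-Q/n)/2$, that is, $\alpha\le 2/3+Q/(3n)$.

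### Proof of Theorem 1

#### Step 1: A Certificate for the SSE

For a type $\theta$, define

$$v=\min_{\mathbf x\in\mathbf X}\max_iU_i^a(x_i),\qquad z_i=(R_i^a-v)^+/\Delta_i .$$

Part (a) of the next lemma is known [Korzhyk *et al.*, 2011; Haghtalab *et al.*, 2022]. Part (b) is a dual form of the resource condition in Theorem 2 of Nguyen and Xu [2019], extended to schedules.

**Lemma 1.** *(a) We have $\mathbf z\in\mathbf X$ and $\max_iU_i^a(z_i)=v$. If $\mathbf x\in\mathbf X$ and $i\in\Gamma_\theta(\mathbf x)$, then $i\in\Gamma_\theta(\mathbf z)$ and $x_i\le z_i$. Hence $\mathbf z$, with the defender's best target in $\Gamma_\theta(\mathbf z)$, is an SSE.*

*(b) There is a vector $\mathbf p\ge0$, supported on $\{i:z_i>0\}\subseteq\Gamma_\theta(\mathbf z)$, such that $\mathbf p\cdot\mathbf x\le\mathbf p\cdot\mathbf z=1$ for all $\mathbf x\in\mathbf X$.*

*Proof.* (a) A minimizer in the definition of $v$ dominates $\mathbf z$, so $\mathbf z\in\mathbf X$. Every $U_i^a(z_i)$ is at most $v$, so their maximum equals $v$. If $i\in\Gamma_\theta(\mathbf x)$, then $U_i^a(x_i)\ge v$. This gives $R_i^a\ge v$, hence $U_i^a(z_i)=v$ and $x_i\le z_i$.

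(b) By the minimax theorem, some distribution $\mathbf y$ satisfies $\sum_iy_iU_i^a(x_i)\ge v$ on $\mathbf X$. Equality holds at $\mathbf z$, so $\mathbf z$ maximizes $\sum_iy_i\Delta_ix_i$ over $\mathbf X$. The maximum is positive because $\mathbf X$ contains the unit vectors. Set $p_i=y_i\Delta_i$ if $z_i>0$ and $p_i=0$ otherwise, and rescale. □

Without schedules the certificate is explicit. If all resources are used, take $p_i=1/K$ on the covered targets. Otherwise some target $k$ is fully covered, and we take $\mathbf p=\mathbf e_k$.

For a report $\hat\theta$, let $(\hat{\mathbf z},i_0)$ and $\hat{\mathbf p}$ be the SSE and certificate from Lemma 1. Both come from solving one zero-sum game. The following procedure takes a distribution $\pi$ on the support of $\hat{\mathbf p}$, an integer $q\ge1$, and a probability $\rho$.

> **Audit$(\pi,q,\rho)$**
>
> 1. Draw $i_1,\dots,i_q$ independently from $\pi$.
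> 2. Audit $i_0,\dots,i_q$, and compute the true utility $u_i=U_i^a(\hat z_i)$ at each.
> 3. The report *passes* if $u_{i_0}\le u_{i_t}$ for all $t$. In that case, *stand down* with probability $\rho$, meaning play $\mathbf x=\mathbf 0$ with any reported best response. Otherwise output $(\hat{\mathbf z},i_0)$.
> 4. If the report fails, output $(\hat{\mathbf z},i_t)$ for a $t$ that minimizes $u_{i_t}$.

Every $i_t$ lies in $\Gamma_{\hat\theta}(\hat{\mathbf z})$, so this is a valid policy.

The coverage $(1/N,\dots,1/N)$ is feasible, so $v<\max_iR_i^a$. When analyzing our policies, we rescale the attacker's true utility so that

$$v=0,\qquad\max_iR_i^a=1. \tag{1}$$

An honest attacker always passes and earns exactly $\rho$. The defender then earns at least $(1-\rho)V(\theta)$.

#### Step 2: The Worst of $\kappa$ Samples

Write $\kappa=k+\varphi$ with $k=\lfloor\kappa\rfloor$. Let $q=k+1$ with probability $\varphi$, and let $q=k$ otherwise. The policy for part (a) runs Audit$(\pi,q,0)$ with $\pi_i\propto\hat p_i$. Its audit counts are as claimed, and it gives the attacker $\min\{u_{i_0},\dots,u_{i_q}\}$. Honesty earns $0$, so the next lemma proves part (a).

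**Lemma 2.** *If the true type has spread at most $\kappa$, then $\mathbb E\min\{u_{i_1},\dots,u_{i_q}\}\le0$ for every report.*

*Proof.* Consider the distribution $y_i\propto\hat p_i/\Delta_i$, defined with the true stakes. The defender cannot sample from it, and we use it only for comparison. Let $\mathbf z$ be the coverage of the true type. By (1), $u_i/\Delta_i=R_i^a/\Delta_i-\hat z_i\le z_i-\hat z_i$. Since $\mathbf z$ is feasible,

$$\sum_i\hat p_iu_i/\Delta_i\le\hat{\mathbf p}\cdot\mathbf z-\hat{\mathbf p}\cdot\hat{\mathbf z}\le0 .$$

Thus $u_i$ has nonpositive mean under $\mathbf y$.

Fix a real number $s$ and let $\tau=\Pr_{i\sim\pi}[u_i\le s]$. The ratios $y_i/\pi_i$ are within a factor $\kappa$ of one another, so

$$\Pr_{i\sim\mathbf y}[u_i>s]\ge\frac{1-\tau}{1-\tau+\kappa\tau}.$$

On the other hand,

$$\Pr\Big[\min_{1\le t\le q}u_{i_t}>s\Big]=(1-\tau)^k(1-\varphi\tau)\le(1-\tau)e^{-(\kappa-1)\tau}\le\frac{1-\tau}{1+(\kappa-1)\tau}.$$

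The minimum is therefore stochastically dominated by $u_i$ under $\mathbf y$, and its mean is nonpositive. □

#### Step 3: The Lower Bound

Take one resource, with $U_1^d(c)=(1+c)/2$ and $U_j^d(c)=c/2$ for $j\ne1$. Let $\hat\theta$ have $U_j^a(c)=-c$ at every target. Under this report, the attacked target always has coverage at most $1/N$. A policy that guarantees $1$ must therefore send an honest $\hat\theta$ to target 1 at coverage $1/N$ almost surely.

Let $b_j$ be the probability that it audits $j$ against an honest $\hat\theta$. Suppose a type that differs from $\hat\theta$ only at $j$ reports $\hat\theta$. The execution is unchanged until $j$ is audited. So with probability at least $1-b_j$, he attacks target 1 at coverage $1/N$.

First change target 1 to $U_1^a(c)=1-c$. This type has spread $1$ and $V=1$. The defender earns $1$ only if he attacks target 1 at full coverage, so his optimal utility must be $0$. Comparing with the report $\hat\theta$ gives $(1-b_1)(1-1/N)-b_1/N\le0$. Hence $b_1\ge1-1/N$.

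Next, change instead one target $j\ne1$ to $U_j^a(c)=-\frac1{N-1}-\frac c\kappa$. This type has spread $\kappa$. Covering the other targets equally shows that $V\ge\frac12(1+\frac1{N-1})$. An attack at coverage $c$ gives the defender at most $(1+c)/2$ and the attacker at most $-c$. His optimal utility must therefore be at most $-\frac1{N-1}$. Comparing with the report $\hat\theta$ gives

$$-\frac{1-b_j}{N}-b_j\Big(\frac1{N-1}+\frac1{\kappa N}\Big)\le-\frac1{N-1},$$

which rearranges to $b_j\ge\kappa/(N-1+\kappa)$. Summing over all targets proves part (b). □

**Remark** (Audits must depend on the report)**.** Suppose the audited set is drawn in advance, even secretly. In the game of Example 1, guaranteeing $1$ on types of spread $1$ then takes at least $N/2$ expected audits.

To see this, fix $i\neq j$. Let $\hat\theta$ have utility $2/3-c$ at $i$, $1/3-c$ at $j$, and $-1-c$ elsewhere. An honest $\hat\theta$ must be sent to $i$ at coverage $2/3$. The type with $4/3-c$ at $i$ instead has $V=1$, so he must earn at most $1/3$. By reporting $\hat\theta$ he earns $2/3$ if $i$ is unaudited, and at least $0$ otherwise. Thus every target is audited with probability at least $1/2$.

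## 4 Attackers with Arbitrary Payoffs

With unbounded spread, the attacker can divert resources to targets where he hardly minds being caught. Sending him there is a weak penalty, so the defender must also reward reports that pass.

**Theorem 2.** *Consider the class of all attacker types.*

*(a) For every integer $Q\ge2$, every security game has a truthful policy that makes at most $Q$ audits and guarantees $1-1/Q$.*

*(b) Every security game has a truthful policy that makes at most $Q$ expected audits and guarantees $1-(1+o(1))/(eQ)$. The $o(1)$ term depends only on $Q$ and vanishes as $Q\to\infty$.*

*(c) For every $Q\ge0$ there is a one-resource game in which no policy with at most $Q$ expected audits against each honest attacker guarantees $1-1/(e(Q+2))$.*

### 4.1 The Policies

We now sample from $\pi_i=\hat p_i\hat z_i$, which is a distribution by Lemma 1. Define

$$c_q=\max_{u\in[0,1]}u(1-u)^q=\frac{q^q}{(q+1)^{q+1}}=\frac{1+o(1)}{eq}.$$

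We use one consequence of (1). If $U_i^a(c)=u>0$, then $0<R_i^a\le1$, and so

$$c=z_i(1-u/R_i^a)\le(1-u)z_i. \tag{2}$$

Since $\hat{\mathbf p}\cdot\mathbf z\le1$, it follows that for every report and every $s\in(0,1]$,

$$\Pr_{i\sim\pi}[u_i\ge s]=\sum_{i:u_i\ge s}\hat p_i\hat z_i\le1-s. \tag{3}$$

**Lemma 3.** *Fix $\ell\le1$. Let $M=\min\{\ell,u_{i_1},\dots,u_{i_q}\}$, $w=\ell^+$ and $A=(1-w)^{q+1}$. Then*

$$\mathbb E M^+\le\frac{1-A}{q+1},\qquad(1-w)\Pr[M=\ell]\le A,\qquad\mathbb EM^+\le\min\{w,c_q\}.$$

*Proof.* By (3), $\mathbb EM^+\le\int_0^w(1-s)^q\,ds$, which is the first bound. The second is trivial if $w=0$, and otherwise follows from (3) with $s=w$.

For the third, clearly $M^+\le w$. Also, $M^+$ is at most the geometric mean of $u_{i_1}^+,\dots,u_{i_q}^+$. By independence and (2),

$$(\mathbb EM^+)^{1/q}\le\sum_{i:u_i>0}\hat p_i\hat z_iu_i^{1/q}\le\sum_{i:u_i>0}\hat p_iz_i(1-u_i)u_i^{1/q}\le c_q^{1/q}.\qquad\square$$

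*Proof of Theorem 2(a).* Apply Lemma 3 with $\ell=u_{i_0}$, so that the report passes exactly when $M=\ell$. Under Audit$(\pi,q,\rho)$, the attacker gets $M$ after failing and at most $w+\rho(1-w)$ after passing. His expected utility is therefore at most

$$\mathbb EM^++\rho(1-w)\Pr[M=\ell]\le\frac{1-A}{q+1}+\rho A. \tag{4}$$

Take $q=Q-1$ and $\rho=1/Q$. The right side equals $\rho$, which is his honest utility. □

*Proof of Theorem 2(b).* The defender rarely stands down, so she can afford a much stricter test before doing so. Set

$$r=\lceil q^{3/2}\rceil,\qquad\lambda=\frac r{r+1}\big(1-(1-c_q)^{r+1}\big),\qquad\rho=\frac{c_q}{c_q+\lambda}.$$

After receiving the report, run Audit$(\pi,q,0)$ with probability $1-\rho$, and run Audit$(\pi,r,1)$ otherwise.

Let $w=u_{i_0}^+$ and $h=\min\{w,c_q\}$. By Lemma 3, the first branch gives the attacker at most $h$. By (4), the second gives him at most

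$$1-\frac r{r+1}\big(1-(1-w)^{r+1}\big)\le1-\frac{\lambda h}{c_q},$$

because $1-(1-w)^{r+1}$ is increasing and concave in $w$ and vanishes at $0$. His total is at most $(1-\rho)h+\rho(1-\lambda h/c_q)=\rho$, which honesty attains.

As $q\to\infty$ we have $rc_q\to\infty$, so $\lambda\to1$ and $\rho=(1+o(1))/(eq)$. The expected number of audits is at most $1+q+\rho r=q+O(\sqrt q)$. Choosing $q=Q-O(\sqrt Q)$ completes the proof. □

### 4.2 The Lower Bound

Let $G(n,\varepsilon)$ be the game with one resource and targets $0,1,\dots,n$, where $(P_0^d,R_0^d)=(1-\varepsilon,1)$ and $(P_i^d,R_i^d)=(0,\varepsilon)$ for $i\in[n]=\{1,\dots,n\}$. The defender does well only when target 0 is attacked.

*Proof of Theorem 2(c).* Let $\omega=1/(Q+2)$ and $C=\omega(1-\omega)^{Q+1}$, so that $C>1/(e(Q+2))$. Fix $0<\varepsilon<C/2$ and put $D=(1-\omega+\varepsilon)n$. For $S\subseteq[n]$, type $\theta_S$ has utility $1-Dc$ at targets in $S$ and $-\varepsilon c$ at all other targets.

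Let $\hat\theta=\theta_{[n]}$. Some target in $[n]$ always has coverage at most $1/n$. So every best response of $\hat\theta$ lies in $[n]$ and is worth at least $\omega-\varepsilon$ to $\hat\theta$.

Put each target of $[n]$ in $S$ independently with probability $1-\omega$, and let $\theta_S$ report $\hat\theta$. Fix the policy's coin flips. Against an honest $\hat\theta$, it audits some number $k$ of targets and names one target to be attacked. With probability at least $(1-\omega)^{k+1}$, all of these lie in $S\cup\{0\}$. The execution against $\theta_S$ is then identical, and he earns at least $\omega-\varepsilon$. In every other case he earns at least $-\varepsilon$. Since $\mathbb Ek\le Q$, Jensen's inequality shows that his utility, averaged over $S$ and the coins, is at least $C-\varepsilon$.

For large $n$ we have $\Pr[|S|>D]\le\varepsilon$. Utilities are at most $1$, so some $\theta_S$ with $|S|\le D$ earns at least $C-2\varepsilon$ from this report. For this type, covering each target of $S$ with probability $1/D$ is feasible and makes target 0 a best response. Hence $V(\theta_S)\ge1-\varepsilon$.

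Target 0 pays him at most $0$, and the others pay at most $1$. Every optimal report therefore avoids target 0 with probability at least $C-2\varepsilon$. The policy's guarantee is at most

$$\frac{1-(C-2\varepsilon)(1-\varepsilon)}{1-\varepsilon},$$

which is below $1-1/(e(Q+2))$ for small $\varepsilon$. □

### 4.3 Inaccurate Audits and Unfavorable Ties

Under the policies above, honesty is optimal but may tie with a harmful lie. A small bonus resolves this and also accommodates audit errors.

Suppose each audited payoff has an arbitrary error of at most a known amount $E\ge0$. Take the policy of Theorem 1(a) or 2(a), and let $\rho_0$ be its stand-down probability. Fix $\beta\in(0,1/2]$ and make two changes.

- The report passes if the measured $u_{i_0}$ exceeds no measured $u_{i_t}$ by more than $2E$. After a failure, the target of least measured utility is induced.
- After a pass, the defender stands down with probability $\rho=\rho_0+\beta V(\hat\theta)$.

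**Proposition 1.** *Let $\theta$ be a type to which the original policy's guarantee applies, and let $\eta=E/(\max_iR_i^a-v)$. Every report that is at least as good for $\theta$ as honesty gives the defender expected utility at least*

$$(1-\rho_0)V(\theta)-\beta-4\eta/\beta .$$

*Proof.* On the scale (1), errors are at most $\eta$. Let $\ell=u_{i_0}-4\eta$ and $M=\min\{\ell,u_{i_1},\dots,u_{i_q}\}$, and let $P$ be the probability of passing.

A pass implies $M=\ell$, and the attacker then earns at most $4\eta+\ell+\rho(1-\ell)$. After a failure, the induced target is truly worth less than $u_{i_0}$, and at most $u_{i_t}+2\eta$ for every $t$. It is thus worth at most $4\eta+M$. His expected utility is at most

$$4\eta+\mathbb EM+P\rho(1-\ell).$$

We claim that this is at most $4\eta+\rho_0+\beta PV(\hat\theta)$.

- If $\ell\le0$, then $\mathbb EM\le\ell$, so $\mathbb EM+P\rho(1-\ell)\le P\rho$.
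- If $\ell>0$, it suffices to show $\mathbb EM+P\rho_0(1-\ell)\le\rho_0$. This is Lemma 2 for the policy of Theorem 1(a). For the policy of Theorem 2(a), it follows from the first two bounds of Lemma 3.

An honest attacker always passes and earns $\rho_0+\beta V(\theta)$. Any report that does as well satisfies $PV(\hat\theta)\ge V(\theta)-4\eta/\beta$. The defender earns at least $(1-\rho_0-\beta)PV(\hat\theta)$, which gives the bound. □

## 5 Beyond Imitative Deception

So far the attacker has stayed in character even when steered to a poor target. We now let him act arbitrarily during learning, and then attack any target after seeing the final coverage. Whatever type the learning algorithm returns serves as the report. An honest attacker follows his true payoffs throughout and breaks ties in the defender's favor.

In place of audits, the defender makes *trusted queries*, which the attacker cannot influence. They might come from a red team or from short-lived attackers with the same payoffs. A query is a pair $(\mathbf x,i)$ with $\mathbf x\in\mathbf X$. The answer is $i$ if $i\in\Gamma_\theta(\mathbf x)$, and otherwise the least-indexed target in $\Gamma_\theta(\mathbf x)$.

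**Theorem 3.** *Let $Q\ge1$ be an integer and let $\delta\in(0,1)$.*

*(a) Every security game has a policy under which honesty is optimal for every type and gives the defender at least $(1-\delta)\frac Q{Q+1}V(\theta)$. It makes $Q$ trusted queries against an honest attacker, and at most $Q+1+N^2/\delta$ against any attacker.*

*(b) There is a one-resource game with the following property. Suppose that, under some policy, every type $\theta$ of spread $1$ has an optimal strategy that always leads to at most $Q$ trusted queries and gives the defender at least $\alpha V(\theta)$. Then $\alpha\le\frac{Q+1}{Q+2}+\delta$.*

*Proof of (a).* Draw $i_1,\dots,i_Q$ independently from $\pi_i=\hat p_i\hat z_i$, and query each $(\hat{\mathbf z},i_t)$. The report passes if every query returns its suggested target. After a pass, stand down with probability $\rho=\delta+\frac{1-\delta}{Q+1}$, and otherwise play $\hat{\mathbf z}$.

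After a failure, run a query version of water-filling [Kiekintveld *et al.*, 2009]. Start at $\mathbf x=\mathbf 0$, query $\mathbf x$ with any suggested target, and let $i$ be the answer. If $\mathbf x+\frac\delta N\mathbf e_i$ is feasible, move there and repeat. Otherwise play $\mathbf x$. This takes at most $1+N^2/\delta$ queries.

On the scale (1), the resulting coverage holds the attacker to at most $\delta$. Suppose it does not. His best utility never increases during the procedure, so it exceeded $\delta$ at every query. By (2), each answer $i$ had $x_i\le(1-\delta)z_i$ at that time. The rejected final vector is then dominated by $(1-\delta)\mathbf z+\delta(\frac1N,\dots,\frac1N)\in\mathbf X$, which contradicts its infeasibility.

Now fix a report and let $w=\max_iu_i\in[0,1]$. Passing requires $u_{i_t}=w$ for all $t\ge1$. By (3), this has probability at most $(1-w)^Q$, trivially so if $w=0$. Whatever he attacks, the attacker earns at most

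$$\delta+(1-w)^Q\big[(1-\rho)w+\rho-\delta\big]=\delta+\frac{1-\delta}{Q+1}(1-w)^Q(1+Qw)\le\rho .$$

Honesty always passes and earns $\rho$. The defender then earns at least $(1-\rho)V(\theta)$, as claimed. □

*Proof of (b).* Fix $0<\varepsilon<1/(Q+2)$, and let $g^*=1/(Q+2)-\varepsilon$. Choose an integer $m\ge1/\varepsilon$, and then $n$ with $\sum_{s=m+1}^n\varepsilon/s\ge1$. We use the game $G(n,\varepsilon)$.

For $S\subseteq[n]$ of size $s\ge m$, type $\theta_S$ has utility $1-c$ on $S$ and $1-1/m-c$ elsewhere. Its spread is $1$, and it can earn at least $1-1/s$ against any coverage. Write its optimal utility as $1-(1-g_S)/s$, where $g_S\in[0,1]$. We show that a suitable sequence of deletions from $S$ forces $g_S$ up to $g^*$.

Let $s>m$. The best responses of $\theta_S$ are the least-covered targets in $S$. Removing a target $j$ from $S$ therefore changes no query answer other than the answer $j$.

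Choose $j\in S$ uniformly. Let $\theta_{S\setminus\{j\}}$ copy the given optimal strategy of $\theta_S$ during learning, and then best respond to the final coverage. For each execution against $\theta_S$, with probability at least $1-(Q+1)/s$, target $j$ is neither an answer nor the attacked target. In that event he earns what $\theta_S$ earns, which exceeds $1-1/(s-1)$. Otherwise he earns at least $1-1/(s-1)$. So for some $j$,

$$g_{S\setminus\{j\}}\ge F_s(g_S),\qquad\text{where }F_s(g)=\Big(1-\frac{Q+1}s\Big)\Big(g+\frac{1-g}s\Big).$$

The function $F_s$ is increasing. For $0\le g\le g^*$, since $s\ge1/\varepsilon$,

$$F_s(g)\ge g+\frac{1-(Q+2)g}s-\frac{Q+1}{s^2}\ge g+\frac\varepsilon s .$$

Hence $g_{S\setminus\{j\}}\ge\min\{g^*,\,g_S+\varepsilon/s\}$. Starting from $[n]$, we reach a set $S$ of size $m$ with $g_S\ge g^*$.

For this type, uniform coverage of $S$ makes target 0 a best response, so $V(\theta_S)\ge1-\varepsilon$. Target 0 pays him at most $1-1/m$, and the others pay at most $1$. His optimal strategy therefore avoids target 0 with probability at least $g^*$. Thus $\alpha\le(1-g^*(1-\varepsilon))/(1-\varepsilon)$, which tends to $\frac{Q+1}{Q+2}$ as $\varepsilon\to0$. □

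## 6 Summary

We determined how much verification a committed defender needs in order to learn from a deceptive attacker who strikes one target. Against imitative attackers whose spread is at most a known $\kappa$, the optimal number of expected audits for the full SSE utility is $\kappa+1$ in the worst case over games. For arbitrary payoffs, the optimal worst-case loss with $Q$ expected audits is $(1+o(1))/(eQ)$. Against attackers who can leave character, the optimal worst-case fraction retained with $Q$ trusted queries in equilibrium lies between $Q/(Q+1)$ and $(Q+1)/(Q+2)$. Attackers who strike several targets at once, and populations of different attackers, remain open.

## References

[Arunachaleswaran *et al.*, 2024] Eshwar Ram Arunachaleswaran, Natalie Collina, and Jon Schneider. Learning to play against unknown opponents. *arXiv:2412.18297*, 2024.

[Birmpas *et al.*, 2020] Georgios Birmpas, Jiarui Gan, Alexandros Hollender, Francisco J. Marmolejo-Cossío, Ninad Rajgopal, and Alexandros A. Voudouris. Optimally deceiving a learning leader in Stackelberg games. In *Advances in Neural Information Processing Systems*, 2020.

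[Blum *et al.*, 2014] Avrim Blum, Nika Haghtalab, and Ariel D. Procaccia. Learning optimal commitment to overcome insecurity. In *Advances in Neural Information Processing Systems*, 2014.

[Border and Sobel, 1987] Kim C. Border and Joel Sobel. Samurai accountant: A theory of auditing and plunder. *Review of Economic Studies*, 54(4):525–540, 1987.

[Carroll and Egorov, 2019] Gabriel Carroll and Georgy Egorov. Strategic communication with minimal verification. *Econometrica*, 87(6):1867–1892, 2019.

[Charikar *et al.*, 2017] Moses Charikar, Jacob Steinhardt, and Gregory Valiant. Learning from untrusted data. In *ACM Symposium on Theory of Computing*, 2017.

[Chen *et al.*, 2023] Yurong Chen, Xiaotie Deng, Jiarui Gan, and Yuhao Li. Learning to manipulate a commitment optimizer. *arXiv:2302.11829*, 2023.

[Fotakis *et al.*, 2015] Dimitris Fotakis, Christos Tzamos, and Emmanouil Zampetakis. Who to trust for truthfully maximizing welfare? *arXiv:1507.02301*, 2015.

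[Gan *et al.*, 2019a] Jiarui Gan, Qingyu Guo, Long Tran-Thanh, Bo An, and Michael Wooldridge. Manipulating a learning defender and ways to counteract. In *Advances in Neural Information Processing Systems*, 2019.

[Gan *et al.*, 2019b] Jiarui Gan, Haifeng Xu, Qingyu Guo, Long Tran-Thanh, Zinovi Rabinovich, and Michael Wooldridge. Imitative follower deception in Stackelberg games. In *ACM Conference on Economics and Computation*, 2019.

[Glazer and Rubinstein, 2004] Jacob Glazer and Ariel Rubinstein. On optimal rules of persuasion. *Econometrica*, 72(6):1715–1736, 2004.

[Haghtalab *et al.*, 2022] Nika Haghtalab, Thodoris Lykouris, Sloan Nietert, and Alexander Wei. Learning in Stackelberg games with non-myopic agents. In *ACM Conference on Economics and Computation*, 2022.

[Kiekintveld *et al.*, 2009] Christopher Kiekintveld, Manish Jain, Jason Tsai, James Pita, Fernando Ordóñez, and Milind Tambe. Computing optimal randomized resource allocations for massive security games. In *International Conference on Autonomous Agents and Multiagent Systems*, 2009.

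[Korzhyk *et al.*, 2011] Dmytro Korzhyk, Zhengyu Yin, Christopher Kiekintveld, Vincent Conitzer, and Milind Tambe. Stackelberg vs. Nash in security games: An extended investigation of interchangeability, equivalence, and uniqueness. *Journal of Artificial Intelligence Research*, 41:297–327, 2011.

[Letchford *et al.*, 2009] Joshua Letchford, Vincent Conitzer, and Kamesh Munagala. Learning and approximating the optimal strategy to commit to. In *International Symposium on Algorithmic Game Theory*, 2009.

[Nguyen and Xu, 2019] Thanh Nguyen and Haifeng Xu. Imitative attacker deception in Stackelberg security games. In *International Joint Conference on Artificial Intelligence*, pages 528–534, 2019.

[Peng *et al.*, 2019] Binghui Peng, Weiran Shen, Pingzhong Tang, and Song Zuo. Learning optimal strategies to commit to. In *AAAI Conference on Artificial Intelligence*, 2019.
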